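# Gradient Errors Select a Solution in the Inexact Conditional Gradient with Augmented Lagrangian

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ICGALP algorithm of Silveti-Falls, Molinari and Fadili tolerates random errors in its gradients. Its primal iterates are known to converge when the solution is unique; without uniqueness, even exact Frank–Wolfe iterates may diverge. We show that the errors themselves can restore convergence. If they are nondegenerate and vanish slowly enough, the whole primal sequence converges almost surely (weakly, in infinite dimension) to a deterministic solution. This solution is the barycenter of an optimal transport plan, and it depends only on the problem and on the limiting law of the normalized errors. We also determine how fast the errors may vanish. For step sizes $k^{-p}$ with $1/2<p<1$ and Gaussian errors of size $k^{-q}$, convergence holds on all smooth polyhedral problems if and only if $q<p$. It holds on all smooth, qualified, finite-dimensional problems with an affine constraint if and only if $q\le 1-p$. For the classical stochastic Frank–Wolfe method, when the losses distinguish between solutions, batches of size $k^a$ make the iterates converge if $0<a<2$, and they need not converge if $a\ge2$.

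## 1 Introduction

### 1.1 Problem Statement

We study the convex problem

$$\min_{x\in\mathcal H_p}\{\Phi(x):=f(x)+g(Tx)+h(x)\ :\ Ax=b\}.\tag{P}$$

Here $f$ is accessed through its gradient, $g$ through its proximal mapping, and $h$ through a linear minimization oracle. The ICGALP algorithm [18], an inexact version of CGALP [17], allows an error $\lambda_k$ in the gradient given to the oracle. Its analysis assumes that, for the step sizes $\gamma_k$,

$$\sum_k\gamma_k\,\mathbb E\big[\|\lambda_k\|\,\big|\,\mathcal F_k\big]<\infty .\tag{1.1}$$

Convergence of the primal sequence is obtained in [18] when (P) has a unique solution. Some such restriction is needed: Bolte, Combettes and Pauwels [6] showed that exact Frank–Wolfe iterates can oscillate forever.

A linear minimization oracle, however, is discontinuous, and an arbitrarily small error decides a tie. This suggests the following question.

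*When (P) has many solutions, can the errors make the iterates converge? If so, which solution is chosen, and how small can the errors be?*

### 1.2 Contribution and prior work

Write $\lambda_k=\sigma_k\xi_k$ with $\sigma_k\to0$, and suppose that the conditional law of $\xi_k$ approaches a law $Q$. When $h$ is the indicator of a set $\mathcal C$, our main result (Theorem 4.9) says that, for suitable $\sigma_k$, the iterates converge almost surely to

$$x^\dagger=\mathbb E[s^\dagger],\qquad (\xi,s^\dagger)\in\operatorname{Argmin}\big\{\mathbb E\langle \xi,s\rangle:\ \xi\sim Q,\ s\in\mathcal C,\ \mathbb E[s]\text{ solves (P)}\big\}.$$

The limit does not depend on the initialization, the step sizes, the penalty or the realization of the errors. Particular cases are the Steiner point of an optimal face and the maximum entropy solution. The theorem covers the full problem (P) in a separable Hilbert space, and the algorithm is not modified.

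The conditions on $\sigma_k$ are sharp on the scale of powers. Take $\mathcal H_p=\mathbb R^d$, $g=0$, a Lipschitz gradient, standard Gaussian $\xi_k$, $\gamma_k=(k+1)^{-p}$ with $1/2<p<1$, and $\sigma_k=(k+1)^{-q}$ with $q>0$.

| Class of problems | Almost sure convergence on the whole class |
|---|---|
| no affine constraint | if and only if $q<p$ |
| qualified affine constraint, polyhedral $h$ | if and only if $q<p$ |
| qualified affine constraint, general $h$ | if and only if $q\le 1-p$ |

Condition (1.1) reads $q>1-p$. In the first two classes, errors allowed by [18] can therefore determine the limit. In the third class, no summable schedule works for every problem (Theorem 6.2), although a single summable schedule works for all semialgebraic problems (Theorem 5.2).

Analyses of stochastic conditional gradient methods, such as [1, 10, 13, 18], control function values and feasibility. We know of no earlier result showing that their errors make the iterates converge. The examples of [6] concern the exact method from a chosen starting point. Our first counterexample (Theorem 6.1) holds from every starting point and under all errors of the order of the step size.

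Several ideas used here are known.

- A randomly perturbed linear oracle acts, on average, as a regularized one [11, 4]. The regularizer has an optimal transport description [7]. Vanishing perturbations of best responses are studied in [3] for their regret.
- A slowly vanishing regularizer selects a minimizer [2]. Conditional gradient methods with an explicitly added regularizer appear in [8]. Selection by noise is known for stochastic gradient descent in other models [14].
- Our energy is a lifted version of the sum of primal and dual gaps used in [9, 17, 18]. We pass to the last iterate with the suffix averaging device of [16].

In our setting the regularizer never appears in the algorithm, which sees one discontinuous oracle answer per step. We follow the joint empirical law of the errors and the answers, and we control it to precision $o(\sigma_k)$ while the multiplier moves.

### 1.3 Organization

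Section 2 fixes notation and proves a rigidity lemma for transport plans. Section 3 states the algorithm and the assumptions. Section 4 proves the selection theorem, and Section 5 applies it to Gaussian errors and to mini-batches. Section 6 contains the two counterexamples. Section 7 concludes.

## 2 Notation and Preliminaries

The spaces $\mathcal H_p,\mathcal H_d,\mathcal H_v$ are real Hilbert spaces, and $\mathcal H_p$ is separable. The operators $A:\mathcal H_p\to\mathcal H_d$ and $T:\mathcal H_p\to\mathcal H_v$ are bounded and linear. We write $\Gamma_0$ for the proper, convex, lower semicontinuous (lsc) functions, and $t^+=\max(t,0)$.

The Moreau envelope $g^\beta$ of $g\in\Gamma_0$ has the $\beta^{-1}$-Lipschitz gradient $(\mathrm{Id}-\operatorname{prox}_{\beta g})/\beta$. Put $g^0=g$. If $g$ has a subgradient of norm at most $M$ at $y$, then (see [18, Section 2])

$$0\le g^{\beta'}(y)-g^\beta(y)\le(\beta-\beta')M^2/2\qquad(0\le\beta'\le\beta).\tag{2.1}$$

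We write $W_1$ for the 1-Wasserstein distance. Convergence in $W_1$ is equivalent to narrow convergence together with convergence of first moments [19, Theorem 6.9].

**Lemma 2.1.** *Let $a_k\in[0,1]$ with $\sum a_k=\infty$, and let $\sum n_k$ be a convergent series. If $u_{k+1}\le(1-a_k)u_k+a_kv_k+n_k$ for large $k$, then $\limsup u_k\le\limsup v_k$.*

*Proof.* Put $t_k=\sum_{j\ge k}n_j$, so that $t_k\to0$. The sequence $u'_k=u_k+t_k$ satisfies $u'_{k+1}\le(1-a_k)u'_k+a_k(v_k+t_k)$. Iterate, using $\prod_{k\ge m}(1-a_k)=0$. ∎

Let $\mathcal C\subset\mathcal H_p$ be convex, weakly compact and contained in the ball of radius $R$ about $0$. We give it the weak topology, which makes it compact and metrizable. The pairing $\langle\xi,s\rangle$ is then continuous on $\mathcal H_p\times\mathcal C$.

A *plan* is a probability measure $\pi$ on $\mathcal H_p\times\mathcal C$ whose first marginal has a finite first moment. Its *barycenter*, *correlation* and *defect* are

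$$\bar x(\pi)=\int s\,d\pi,\qquad J(\pi)=\int\langle\xi,s\rangle\,d\pi,\qquad \operatorname{def}(\pi)=J(\pi)-\inf_{\pi'}J(\pi'),$$

where $\pi'$ ranges over the plans with the same two marginals as $\pi$.

Fix a law $Q$ on $\mathcal H_p$ with a finite first moment, and let $\Pi$ be the set of plans with first marginal $Q$. This set is convex, and it is narrowly compact by Prokhorov's theorem. The map $\bar x:\Pi\to\mathcal C$ is continuous. So is $J$ on $\Pi$, because $|\langle\xi,s\rangle|\le R\|\xi\|$.

**Definition 2.2.** A vector $e\ne0$ is a *diffuse direction* of $Q$ if $Q$ vanishes on every Borel set that meets each line parallel to $e$ in an at most countable set.

If $Q$ has a density on $\mathbb R^d$, every direction is diffuse. If $Q=\mathcal N(0,\Sigma)$, every nonzero $e=\Sigma v$ is diffuse. Indeed, $t=\langle v,\xi\rangle/\langle v,\Sigma v\rangle$ has a density and is independent of $\xi-te$.

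The next lemma adapts the classical monotonicity argument for optimal plans [19, Chapter 5].

**Lemma 2.3 (Rigidity).** *Let $\pi_k,\pi'\in\Pi$ satisfy $\operatorname{def}\big(\frac{\pi_k+\pi'}2\big)\to0$. Then $\langle e,\bar x(\pi_k)-\bar x(\pi')\rangle\to0$ for every diffuse direction $e$.*

*Proof.* By compactness we may assume that $\pi_k\to\pi$. Put $\nu_k=(\pi_k+\pi')/2$ and $\nu=(\pi+\pi')/2$. We claim that

$$\langle\xi-\xi',s-s'\rangle\le0\qquad\text{for all }(\xi,s),(\xi',s')\in\operatorname{supp}\nu .\tag{2.2}$$

Otherwise there are $a>0$ and disjoint open sets $U,U'$, each of $\nu$-mass larger than $a$, such that this product is at least $a$ on $U\times U'$. For large $k$, both sets have $\nu_k$-mass larger than $a$. Draw $(\xi,s)$ from $\nu_k(\cdot\,|U)$ and, independently, $(\xi',s')$ from $\nu_k(\cdot\,|U')$. Then

$$\nu_k+a\big[\operatorname{law}(\xi,s')+\operatorname{law}(\xi',s)-\operatorname{law}(\xi,s)-\operatorname{law}(\xi',s')\big]$$

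is a plan with the marginals of $\nu_k$ and correlation at most $J(\nu_k)-a^2$. This contradicts the hypothesis and proves (2.2).

The projection $F$ of $\operatorname{supp}\nu$ on $\mathcal H_p$ is closed, since $\mathcal C$ is compact, and $Q(F)=1$. For $\xi\in F$, let $\varphi^-(\xi)$ and $\varphi^+(\xi)$ be the minimum and the maximum of $\langle e,s\rangle$ over $(\xi,s)\in\operatorname{supp}\nu$. Both functions are semicontinuous, hence Borel.

By (2.2), $\varphi^+(\xi+te)\le\varphi^-(\xi)$ whenever $t>0$ and both points lie in $F$. Along a line parallel to $e$, the open intervals $(\varphi^-,\varphi^+)$ are therefore disjoint, so at most countably many are nonempty. Hence $\varphi^-=\varphi^+$ holds $Q$-almost everywhere. Both $\pi$ and $\pi'$ are concentrated on $\operatorname{supp}\nu$, so $\langle e,\bar x(\pi)\rangle=\int\varphi^+dQ=\langle e,\bar x(\pi')\rangle$. ∎

## 3 Algorithm and Assumptions

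We use ICGALP with a constant penalty $\rho>0$, dual steps $\gamma_k/c$ and deterministic oracle tolerances $\lambda_k^s\ge0$.

> **Algorithm 1 (ICGALP [18]).** Given $x_0\in\mathcal C:=\operatorname{dom}h$ and $\mu_0\in\mathcal H_d$, repeat for $k=0,1,\dots$
>
> 1. $z_k=\nabla f(x_k)+T^*\nabla g^{\beta_k}(Tx_k)+A^*\mu_k+\rho A^*(Ax_k-b)$.
> 2. Find $s_k$ with $h(s_k)+\langle z_k+\lambda_k,s_k\rangle\le\min_s\{h(s)+\langle z_k+\lambda_k,s\rangle\}+\lambda_k^s$.
> 3. $x_{k+1}=x_k+\gamma_k(s_k-x_k)$.
> 4. $\mu_{k+1}=\mu_k+(\gamma_k/c)(Ax_{k+1}-b)$.

The filtration $(\mathcal F_k)$ is such that $(x_k,\mu_k)$ is $\mathcal F_k$-measurable and $(\lambda_k,s_k)$ is $\mathcal F_{k+1}$-measurable.

### 3.1 Assumptions

#### 3.1.1 Assumptions on the functions

- **(A.1)** $f,g,h\in\Gamma_0$. The set $\mathcal C$ is weakly compact, and $h$ is bounded on it.
- **(A.2)** $f$ is differentiable on an open set containing $\mathcal C$. There is $\zeta:(0,1]\to\mathbb R_+$ such that $f(x+\gamma(s-x))\le f(x)+\gamma\langle\nabla f(x),s-x\rangle+\zeta(\gamma)$ for all $x,s\in\mathcal C$ and $\gamma\in(0,1]$.
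- **(A.3)** At every point of $T\mathcal C$, the function $g$ has a subgradient of norm at most $M$.
- **(A.4)** $b\in\operatorname{int}A(\mathcal C)$.

These follow from the assumptions of [18] once $\mathcal H_d$ is replaced by $\operatorname{ran}A$. The case of *no affine constraint* is $\mathcal H_d=\{0\}$. When $g=0$ we take $T=0$ and $M=0$.

Under these assumptions $\Phi$ is bounded on $\mathcal C$, and (P) has a nonempty solution set $\mathcal S$. Let $\Phi^\star$ be the optimal value. The function $y\mapsto\inf_{Ax=y}\Phi(x)$ is convex and bounded near $b$, hence subdifferentiable at $b$. So the set of multipliers

$$\mathcal M=\{\mu:\ \Phi(x)+\langle\mu,Ax-b\rangle\ge\Phi^\star\text{ for all }x\}$$

is nonempty. It is closed and convex.

#### 3.1.2 Assumptions on the parameters and error terms

- **(P.1)** $\gamma_k\in(0,1]$, $\sum\gamma_k=\infty$, $\sum\gamma_k^2<\infty$ and $\rho c\ge2$. The sequence $\beta_k>0$ is nonincreasing, and
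$$\varepsilon_k:=\gamma_k+\frac{\zeta(\gamma_k)}{\gamma_k}+\|T\|^2\frac{\gamma_k}{\beta_k}+M^2\Big(\beta_k+\frac{\beta_k-\beta_{k+1}}{\gamma_k}\Big)+\lambda_k^s\longrightarrow0 .$$
- **(P.2)** $\lambda_k=\sigma_k\xi_k$, where $\mathbb E[\|\xi_k\|^2|\mathcal F_k]$ is bounded by a constant. The sequence $\sigma_k\in(0,1]$ is deterministic, nonincreasing and tends to $0$. Its relative speed $\kappa_k:=(\sigma_k-\sigma_{k+1})/(\gamma_k\sigma_k)$ is bounded.

The following nondegeneracy condition is assumed only where stated.

- **(N)** If $x,x'\in\mathcal S$ and $x-x'$ is orthogonal to all diffuse directions of $Q$, then $x=x'$.

It holds whenever $Q$ has a density on $\mathbb R^d$, or is Gaussian with injective covariance.

Let $Q_k$ be the conditional law of $\xi_k$ given $\mathcal F_k$. Define

$$\hat Q_0=Q,\qquad\hat Q_{k+1}=(1-\gamma_k)\hat Q_k+\gamma_k\delta_{\xi_k},\qquad\varpi_k=W_1(Q_k,Q)+W_1(\hat Q_k,Q).$$

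## 4 Main Results

Assumptions (A.1)–(A.4), (P.1) and (P.2) are in force throughout this section. The constants in $O(\cdot)$ may depend on the sample path, but not on the indices or on a test multiplier $\mu$.

### 4.1 Preparatory Results

**Lemma 4.1.** *Almost surely, $(\varpi_k)$ is bounded. If $W_1(Q_k,Q)\to0$ almost surely, then $\varpi_k\to0$ almost surely.*

*Proof.* For a Lipschitz function $\phi$, the martingale $\sum\gamma_k(\phi(\xi_k)-\int\phi\,dQ_k)$ is bounded in $L^2$, so it converges almost surely. Lemma 2.1 then gives $\limsup\int\phi\,d\hat Q_k\le\limsup\int\phi\,dQ_k$. The choice $\phi=\|\cdot\|$ proves the first claim. For the second, apply the inequality to $\pm\|\cdot\|$ and to $\pm\phi$, with $\phi$ in a countable convergence-determining family of bounded Lipschitz functions. ∎

We lift (P) to plans by setting

$$\Phi(\pi)=f(\bar x(\pi))+g(T\bar x(\pi))+\int h(s)\,d\pi,\qquad r(\pi)=A\bar x(\pi)-b .$$

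Both quantities depend only on the second marginal of $\pi$. On $\Pi$, the function $\Phi$ is convex and lsc, and $\Phi(\pi)\ge\Phi(\bar x(\pi))$ by Jensen's inequality. Hence

$$\Pi^\star=\{\pi\in\Pi:\ r(\pi)=0,\ \Phi(\pi)=\Phi^\star\}$$

is convex and compact, and its barycenters lie in $\mathcal S$. It contains $Q\otimes\delta_x$ for every $x\in\mathcal S$. Fix a minimizer $\pi^\dagger$ of $J$ on $\Pi^\star$, and put $J^\star=J(\pi^\dagger)$ and $x^\dagger=\bar x(\pi^\dagger)$.

**Proposition 4.2.** *Under (N), the solution $x^\dagger$ does not depend on the choice of $\pi^\dagger$.*

*Proof.* The midpoint of two minimizers is a minimizer. It has zero defect, because membership of $\Pi^\star$ depends only on the marginals. Apply Lemma 2.3 to a constant sequence, and then use (N). ∎

For $\sigma\ge0$, define

$$\mathcal L_\sigma(\pi,\mu)=\Phi(\pi)-\Phi^\star+\langle\mu,r(\pi)\rangle+\tfrac\rho2\|r(\pi)\|^2+\sigma\big(J(\pi)-J^\star\big),$$

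$$D(\mu,\sigma)=-\min_{\pi\in\Pi}\mathcal L_\sigma(\pi,\mu).$$

The minimum is attained by compactness and lower semicontinuity. Note that $\mathcal L_\sigma(\pi^\dagger,\mu)=0$ for all $\mu$ and $\sigma$. Put $B=2R\int\|\xi\|\,dQ$.

**Lemma 4.3.** *The following hold.*

1. *$D\ge0$ and $|D(\mu,\sigma)-D(\mu,\sigma')|\le B|\sigma-\sigma'|$.*
2. *Let $\tilde\pi$ minimize $\mathcal L_\sigma(\cdot,\mu)$ on $\Pi$, and let $\tilde r=r(\tilde\pi)$. For all $\pi\in\Pi$ and $v\in\mathcal H_d$,*
$$\tfrac\rho2\|r(\pi)-\tilde r\|^2\le\mathcal L_\sigma(\pi,\mu)+D(\mu,\sigma),\qquad D(\mu+v,\sigma)\le D(\mu,\sigma)-\langle\tilde r,v\rangle+\tfrac{1}{2\rho}\|v\|^2 .$$
3. *$D(\mu,0)=\Phi^\star-\min_x\{\Phi(x)+\langle\mu,Ax-b\rangle+\frac\rho2\|Ax-b\|^2\}$. This function vanishes exactly on $\mathcal M$, and $D(\mu,0)\ge\delta\|\mu\|-O(1)$ for some $\delta>0$.*
4. *$D_{\mathcal M}(\sigma):=\sup_{\mu\in\mathcal M}D(\mu,\sigma)=o(\sigma)$ as $\sigma\to0$.*

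*Proof.* (1) Test with $\pi^\dagger$, and note that $|J-J^\star|\le B$ on $\Pi$.

(2) The function $\mathcal L_\sigma(\cdot,\mu)-\frac\rho2\|r(\cdot)\|^2$ is convex and $r$ is affine. Comparing $\tilde\pi$ with $(1-t)\tilde\pi+t\pi$ and letting $t\downarrow0$ gives the first inequality. For the second, add $\langle v,r(\pi)\rangle$ to both sides and use
$$\tfrac\rho2\|r-\tilde r\|^2+\langle v,r\rangle\ge\langle v,\tilde r\rangle-\tfrac1{2\rho}\|v\|^2 .$$

(3) The formula follows from Jensen's inequality and the plans $Q\otimes\delta_x$. Clearly $D(\cdot,0)$ vanishes on $\mathcal M$. Conversely, suppose $D(\mu,0)=0$. Testing with $x^\dagger+t(x-x^\dagger)$, dividing by $t$ and letting $t\downarrow0$ shows that $\mu\in\mathcal M$. For the lower bound, use (A.4) to choose $x\in\mathcal C$ with $Ax-b=-\delta\mu/\|\mu\|$.

(4) Let $\sigma_n\downarrow0$ and $\mu_n\in\mathcal M$, and let $\pi_n$ minimize $\mathcal L_{\sigma_n}(\cdot,\mu_n)$. Then

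$$\big[\Phi(\pi_n)-\Phi^\star+\langle\mu_n,r(\pi_n)\rangle\big]+\tfrac\rho2\|r(\pi_n)\|^2+D(\mu_n,\sigma_n)=\sigma_n\big(J^\star-J(\pi_n)\big).$$

The three terms on the left are nonnegative, and the right side tends to $0$. Since $\mathcal M$ is bounded by (3), we get $r(\pi_n)\to0$ and $\Phi(\pi_n)\to\Phi^\star$. All cluster points of $(\pi_n)$ therefore lie in $\Pi^\star$, and so $\liminf J(\pi_n)\ge J^\star$. The same identity now gives $D(\mu_n,\sigma_n)=o(\sigma_n)$. ∎

### 4.2 Asymptotic feasibility and optimality

We record the errors together with the oracle answers:

$$\pi_0=Q\otimes\delta_{x_0},\qquad\pi_{k+1}=(1-\gamma_k)\pi_k+\gamma_k\delta_{(\xi_k,s_k)} .$$

The plan $\pi_k$ has barycenter $x_k$ and first marginal $\hat Q_k$. Gluing it with an optimal coupling of $\hat Q_k$ and $Q$ gives a plan $\pi_k'\in\Pi$ with the same second marginal, such that $|J(\pi'_k)-J(\pi_k)|\le R\varpi_k$.

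Let $\tilde\pi_k$ minimize $\mathcal L_{\sigma_k}(\cdot,\mu_k)$ on $\Pi$, and write $\tilde r_k=r(\tilde\pi_k)$ and $r_k=Ax_k-b$. The plans $\pi'_k$ and $\tilde\pi_k$ are used only pathwise, so they need not be chosen measurably. Put

$$P_k=\mathcal L_{\sigma_k}(\pi_k,\mu_k)-(g-g^{\beta_k})(Tx_k),\qquad D_k=D(\mu_k,\sigma_k),$$

$$\Delta_k=P_k+2D_k,\qquad e_k=\varepsilon_k+\sigma_k(\varpi_k+\kappa_k).$$

By Lemma 4.1, almost surely $e_k\to0$ and $J(\pi_k)$ is bounded. By (2.1),

$$P_k=\mathcal L_{\sigma_k}(\pi'_k,\mu_k)+O(e_k).\tag{4.1}$$

**Lemma 4.4.** *Each of the four quantities*

$$\mathcal L_{\sigma_k}(\pi_k',\mu_k),\qquad D_k,\qquad\tfrac\rho4\|r_k\|^2,\qquad2\sigma_k\operatorname{def}\Big(\frac{\pi'_k+\pi^\dagger}2\Big)$$

*is at most $\Delta_k+O(e_k)$.*

*Proof.* The first two bounds follow from (4.1), from $D_k\ge0$, and from $\mathcal L_{\sigma_k}(\pi'_k,\mu_k)\ge-D_k$. For the third, apply the first inequality of Lemma 4.3(2) to $\pi'_k$ and to $\pi^\dagger$, and add.

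For the fourth, let $\nu=(\pi'_k+\pi^\dagger)/2$. Replacing $\nu$ by a plan with the same marginals changes only the last term of $\mathcal L_{\sigma_k}$. Together with convexity, this gives

$$\sigma_k\operatorname{def}(\nu)\le\mathcal L_{\sigma_k}(\nu,\mu_k)+D_k\le\tfrac12\mathcal L_{\sigma_k}(\pi'_k,\mu_k)+D_k .\qquad∎$$

In view of Lemma 2.3, our goal is to show that $\Delta_k^+=o(\sigma_k)$.

**Lemma 4.5 (Energy estimate).** *Almost surely there is a sequence $Y_k=o(\sigma_k)$ such that*

$$\begin{aligned}P_{k+1}+Y_{k+1}\le{}&P_k+Y_k-\gamma_k\Big(P_k+D_k+\tfrac\rho2\|r_k-\tilde r_k\|^2-\tfrac1c\|r_k\|^2\Big)\\&+\gamma_k\sigma_k\kappa_k\big(J^\star-J(\pi_{k+1})\big)+\gamma_kO(\varepsilon_k+\sigma_k\varpi_k).\end{aligned}\tag{4.2}$$

*Moreover, for every $\mu\in\mathcal H_d$, the quantity $V_k(\mu)=\frac c2\|\mu_k-\mu\|^2+2\Delta_k+2Y_k$ satisfies*

$$V_{k+1}(\mu)\le V_k(\mu)-\gamma_k\big(\Delta_k-D(\mu,\sigma_k)\big)+\gamma_kO\big(e_k+\gamma_k\|\mu_k-\mu\|\big).\tag{4.3}$$

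*Proof.* The function $\psi(z)=\min_s\{h(s)+\langle z,s\rangle\}$ is $R$-Lipschitz. So is $\phi_k(\xi)=(\psi(z_k+\sigma_k\xi)-\psi(z_k))/\sigma_k$, and $\phi_k(0)=0$. Hence $N_k=\phi_k(\xi_k)-\int\phi_k\,dQ_k$ are martingale differences with bounded variances, and $\sum\gamma_kN_k$ converges almost surely. By Abel summation, $Y_k=\sum_{j\ge k}\gamma_j\sigma_jN_j$ is well defined and

$$|Y_k|\le\sigma_k\sup_{l\ge k}\Big|\sum_{j=k}^l\gamma_jN_j\Big|=o(\sigma_k).$$

Put

$$\mathcal E_k(x)=f(x)+g^{\beta_k}(Tx)+\langle\mu_k,Ax-b\rangle+\tfrac\rho2\|Ax-b\|^2-\Phi^\star-\sigma_kJ^\star,$$

$$H_k(\pi)=\int\big(h(s)+\sigma_k\langle\xi,s\rangle\big)\,d\pi .$$

Then $z_k=\nabla\mathcal E_k(x_k)$ and $P_k=\mathcal E_k(x_k)+H_k(\pi_k)$. By (A.2), the Lipschitz continuity of the other gradients and the definition of $s_k$,

$$\mathcal E_k(x_{k+1})+H_k(\pi_{k+1})\le P_k+\gamma_k\big[\psi(z_k+\sigma_k\xi_k)-\langle z_k,x_k\rangle-H_k(\pi_k)+O(\varepsilon_k)\big].$$

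Let $\tilde x_k=\bar x(\tilde\pi_k)$. The definitions of $N_k$ and $\psi$ give

$$\begin{aligned}\psi(z_k+\sigma_k\xi_k)&\le\int\psi(z_k+\sigma_k\xi)\,dQ+\sigma_kN_k+R\sigma_k\varpi_k\\&\le H_k(\tilde\pi_k)+\langle z_k,\tilde x_k\rangle+\sigma_kN_k+R\sigma_k\varpi_k .\end{aligned}$$

By convexity,
$$\langle z_k,\tilde x_k-x_k\rangle\le\mathcal E_k(\tilde x_k)-\mathcal E_k(x_k)-\tfrac\rho2\|r_k-\tilde r_k\|^2 .$$
Since $g^{\beta_k}\le g$, we also have $\mathcal E_k(\tilde x_k)+H_k(\tilde\pi_k)\le-D_k$. Combining these inequalities,

$$\mathcal E_k(x_{k+1})+H_k(\pi_{k+1})\le P_k-\gamma_k\big(P_k+D_k+\tfrac\rho2\|r_k-\tilde r_k\|^2\big)+Y_k-Y_{k+1}+\gamma_kO(\varepsilon_k+\sigma_k\varpi_k).$$

The quantity $P_{k+1}$ equals the left side plus

$$\tfrac{\gamma_k}c\|r_{k+1}\|^2+(g^{\beta_{k+1}}-g^{\beta_k})(Tx_{k+1})+(\sigma_k-\sigma_{k+1})\big(J^\star-J(\pi_{k+1})\big).$$

With (2.1) and $\|r_{k+1}-r_k\|=O(\gamma_k)$, this proves (4.2).

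Parts (1) and (2) of Lemma 4.3 give $D_{k+1}\le D_k-\frac{\gamma_k}c\langle\tilde r_k,r_k\rangle+\gamma_kO(e_k)$. Since $\rho c\ge2$,
$$\tfrac1c\big(\|r_k\|^2-2\langle\tilde r_k,r_k\rangle\big)\le\tfrac\rho2\|r_k-\tilde r_k\|^2 .$$
Adding twice the bound on $D_{k+1}$ to (4.2) therefore yields

$$\Delta_{k+1}+Y_{k+1}\le\Delta_k+Y_k-\gamma_k(P_k+D_k)+\gamma_kO(e_k).\tag{4.4}$$

Next, by (4.1),

$$\langle\mu_k-\mu,r_k\rangle=\mathcal L_{\sigma_k}(\pi_k',\mu_k)-\mathcal L_{\sigma_k}(\pi_k',\mu)\le P_k+D(\mu,\sigma_k)+O(e_k).$$

Expanding the dual update, we obtain

$$\tfrac c2\|\mu_{k+1}-\mu\|^2\le\tfrac c2\|\mu_k-\mu\|^2+\gamma_k\big(P_k+D(\mu,\sigma_k)\big)+\gamma_kO(e_k+\gamma_k\|\mu_k-\mu\|).$$

Adding twice (4.4) gives (4.3). ∎

**Lemma 4.6 (Last iterate estimate).** *Almost surely, $(\mu_k)$ and $(\Delta_k)$ are bounded and the following holds. For $m<n$, put $\tau=\sum_{k=m}^{n-1}\gamma_k$, and let $\bar e,\bar\kappa,\bar Y$ be the maxima of $e_k,\kappa_k,|Y_k|$ over $m\le k\le n$. Then*

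$$\Delta_n\le\frac{\frac c2\operatorname{dist}(\mu_m,\mathcal M)^2+2\Delta_m}{2+\tau}+D_{\mathcal M}(\sigma_m)+O\big(\bar e\log(2+\tau)+\bar\kappa\tau\sigma_m+\bar Y\big).\tag{4.5}$$

*Proof.* Fix $\mu^\star\in\mathcal M$ and write $V_k=V_k(\mu^\star)$. Lemmas 4.3 and 4.4 give $\Delta_k\ge\delta\|\mu_k\|-O(1)$. So $\Delta_k$ is bounded below, $\|\mu_k\|=O(1+\Delta_k^+)$, and $V_k=O(1+(\Delta_k^+)^2)$. For large $k$, inequality (4.3) then gives
$$V_{k+1}\le V_k-\gamma_k\big(\Delta_k^+/2-O(1)\big).$$
Thus $V_k$ decreases whenever it exceeds a fixed level, and it never increases by more than $O(1)$ in one step. It is therefore bounded, and so are $\mu_k$ and $\Delta_k$. For test multipliers in $\mathcal M\cup\{\mu_j:j\in\mathbb N\}$, the last term of (4.3) is now $\gamma_kO(e_k)$.

For $m\le j\le n$, put

$$\tau_j=\sum_{k=j}^{n-1}\gamma_k,\qquad S_j=\frac{2\Delta_n+\sum_{k=j}^{n-1}\gamma_k\Delta_k}{2+\tau_j},$$

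so that $S_n=\Delta_n$. For $j\le k\le n$ we have $D(\mu,\sigma_k)\le D(\mu,\sigma_j)+B\bar\kappa\sigma_m\tau_j$. Summing (4.3) from $j$ to $n-1$ gives

$$(2+\tau_j)S_j\le\tfrac c2\|\mu_j-\mu\|^2+2\Delta_j+\tau_jD(\mu,\sigma_j)+O\big(\bar e\tau_j+\bar\kappa\sigma_m\tau_j^2+\bar Y\big).\tag{4.6}$$

First take $j=m$, and let $\mu$ be the projection of $\mu_m$ on $\mathcal M$. This bounds $S_m$ by an expression of the form on the right side of (4.5).

Next take $\mu=\mu_j$ in (4.6), and use $D_j\le\Delta_j+O(\bar e)$. Since $2+\tau_{j+1}\ge\frac23(2+\tau_j)$, we get

$$S_{j+1}-S_j=\frac{\gamma_j(S_j-\Delta_j)}{2+\tau_{j+1}}\le\gamma_j\,O\Big(\frac{\bar e}{2+\tau_j}+\bar\kappa\sigma_m+\frac{\bar Y}{(2+\tau_j)^2}\Big).$$

Sum over $m\le j<n$. Comparison with integrals gives $\sum\gamma_j/(2+\tau_j)\le\log(2+\tau)$ and $\sum\gamma_j/(2+\tau_j)^2\le1/2$. This proves (4.5). ∎

**Theorem 4.7.** *Almost surely, $Ax_k\to b$, every cluster point of $(\pi'_k)$ lies in $\Pi^\star$, and every weak cluster point of $(x_k)$ lies in $\mathcal S$.*

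*Proof.* Fix $\Lambda\ge1$. For large $n$, choose $m$ with $\Lambda\le\tau\le\Lambda+1$. Then $m\to\infty$, and (4.5) gives $\limsup\Delta_n\le O(1)/\Lambda$, with a constant independent of $\Lambda$. Hence $\Delta_n^+\to0$. Lemma 4.4 now gives $r_k\to0$. Since $(\mu_k)$ is bounded, it also gives $\limsup\Phi(\pi'_k)\le\Phi^\star$. The claims follow from lower semicontinuity, the compactness of $\Pi$, and $x_k=\bar x(\pi'_k)$. ∎

No relation between $Q_k$ and $Q$ has been used so far.

### 4.3 Selection

The admissible speed of $\sigma_k$ depends on how fast the multiplier can approach $\mathcal M$.

**Definition 4.8.** A *relaxation function* for (P) is a nonincreasing function $\vartheta:(0,1]\to[1,\infty)$ such that $t\vartheta(t)$ is nondecreasing and

$$D(\mu,0)\le t\le1\quad\Longrightarrow\quad\operatorname{dist}(\mu,\mathcal M)^2\le t\,\vartheta(t).$$

By Lemma 4.3(3), a large multiple of $1/t$ is always a relaxation function.

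**Theorem 4.9 (Selection).** *Assume (N) and one of the following conditions.*

**(a)** *There is no affine constraint, $\limsup\kappa_k<1$, $\varepsilon_k=o(\sigma_k)$, and $W_1(Q_k,Q)\to0$ almost surely.*

**(b)** *For some relaxation function $\vartheta$, the numbers $\vartheta_k=\vartheta(\sigma_k)$ satisfy*

$$\kappa_k\vartheta_k\to0\qquad\text{and}\qquad\Big(\frac{\varepsilon_k}{\sigma_k}+\varpi_k\Big)\log(2\vartheta_k)\to0\quad\text{almost surely.}$$

*Then, from every initialization, $x_k\rightharpoonup x^\dagger$ almost surely. Moreover, almost surely, $\Phi(x_k)-\Phi^\star=O(\sigma_k)$ in case (a), and $\|Ax_k-b\|^2=o(\sigma_k)$ in case (b).*

When $\vartheta$ is constant, Lemma 4.1 reduces (b) to the conditions $\kappa_k\to0$, $\varepsilon_k=o(\sigma_k)$ and $W_1(Q_k,Q)\to0$ almost surely.

*Proof.* We first treat case (b), where $e_k=o(\sigma_k)$. Put $u_k=\Delta_k^+/\sigma_k$. For large $m$, Lemmas 4.3(1) and 4.4 give
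$$D(\mu_m,0)\le t:=\sigma_m(u_m+B+1).$$
We have $\sigma_m\le t\le1$, because $\Delta_m^+\to0$. Hence

$$\operatorname{dist}(\mu_m,\mathcal M)^2\le\sigma_m(u_m+B+1)\vartheta_m .\tag{4.7}$$

Fix $\Lambda\ge2(c+4)$. For large $n$, let $m=m(n)<n$ be the largest index such that $\tau=\sum_{k=m}^{n-1}\gamma_k\ge\Lambda\vartheta_m$. Every fixed index eventually satisfies this inequality, so $m(n)\to\infty$. Maximality gives $\tau\le1+\Lambda\vartheta_{m+1}$.

For large $m$ we have $\vartheta_{m+1}\le\vartheta_m\sigma_m/\sigma_{m+1}\le2\vartheta_m$. Since $(\vartheta_k)$ is nondecreasing, it follows that $\tau\le3\Lambda\vartheta_k$ for all $k\ge m$. Condition (b) now yields

$$\bar e\log(2+\tau)=o(\sigma_m),\qquad\bar\kappa\tau\to0,\qquad1\ge\sigma_n/\sigma_m\ge1-\bar\kappa\tau\to1 .$$

Also $\bar Y=o(\sigma_m)$ and $D_{\mathcal M}(\sigma_m)=o(\sigma_m)$. Substituting these estimates and (4.7) into (4.5), we find for large $n$ that

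$$u_n\le(1+o(1))\frac{c/2+2}{\Lambda}(u_m+B+1)+o(1)\le\frac{c+4}\Lambda\,(u_{m(n)}+B+1).$$

The factor $(c+4)/\Lambda$ is at most $1/2$, so $(u_n)$ is bounded by induction. Taking upper limits gives $\limsup u_n\le2(c+4)(B+1)/\Lambda$. As $\Lambda$ is arbitrary, $\Delta_k^+=o(\sigma_k)$. By Lemma 4.4, $\|r_k\|^2=o(\sigma_k)$ and

$$\operatorname{def}\Big(\frac{\pi'_k+\pi^\dagger}2\Big)\to0 .\tag{4.8}$$

Now consider case (a). Here $\varpi_k\to0$ by Lemma 4.1, so Theorem 4.7 gives $\liminf J(\pi_k)\ge J^\star$. All residuals vanish, $D_k\ge0$ and $Y_k=o(\sigma_k)$. Thus (4.2) implies

$$P_{k+1}+Y_{k+1}\le(1-\gamma_k)(P_k+Y_k)+\gamma_k\,o(\sigma_k).$$

Choose $\kappa<1$ with $\kappa_k\le\kappa$ for large $k$, and put $u_k=(P_k+Y_k)^+/\sigma_k$. Then

$$u_{k+1}\le\frac{1-\gamma_k}{1-\kappa\gamma_k}u_k+o(\gamma_k)\le\big(1-(1-\kappa)\gamma_k\big)u_k+o(\gamma_k).$$

Lemma 2.1 gives $u_k\to0$, so $P_k^+=o(\sigma_k)$. Since $\mu_k=0\in\mathcal M$, Lemma 4.3(4) gives $D_k=o(\sigma_k)$. The error in (4.1) is at most $\beta_kM^2/2+R\sigma_k\varpi_k=o(\sigma_k)$. Hence $\mathcal L_{\sigma_k}(\pi'_k,0)\le o(\sigma_k)$. This gives $\Phi(x_k)-\Phi^\star=O(\sigma_k)$. By the last display in the proof of Lemma 4.4, it also gives (4.8).

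In both cases, (4.8) and Lemma 2.3 show that $\langle e,x_k-x^\dagger\rangle\to0$ for every diffuse direction $e$. Every weak cluster point of $(x_k)$ lies in $\mathcal S$ by Theorem 4.7, so it equals $x^\dagger$ by (N). Weak compactness of $\mathcal C$ completes the proof. ∎

## 5 Stochastic Examples

In this section $\mathcal H_p=\mathbb R^d$, $g=0$ and $\lambda_k^s=0$. We assume (A.1)–(A.4), $\rho c\ge2$, and that $\nabla f$ is $L_0$-Lipschitz on $\mathcal C$. We can then take $\varepsilon_k=O(\gamma_k)$.

**Lemma 5.1.** *There is a relaxation function with $\vartheta(t)=o(1/t)$ as $t\to0$. If $f$ and $h$ are semialgebraic, there is one with $\vartheta(t)=O(t^{-\alpha})$ for some $\alpha<1$. If $h$ is polyhedral, or if there is no affine constraint, there is a constant one.*

*Proof.* Let $\varrho(t)=\max\{\operatorname{dist}(\mu,\mathcal M)^2:D(\mu,0)\le t\}$. The function $D(\cdot,0)$ is continuous, has compact sublevel sets and vanishes exactly on $\mathcal M$. So $\varrho$ is finite and nondecreasing, and $\varrho(t)\to0$ as $t\to0$. The first claim holds with

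$$\vartheta(t)=1+\sup_{0<t'\le1}\frac{\varrho(t')}{\max(t,t')} .$$

For the second claim we use the Łojasiewicz inequality [5, Corollary 2.6.7]. It states that if $u,v$ are continuous semialgebraic functions on a compact semialgebraic set, and $u=0$ implies $v=0$, then $|v|^N\le C|u|$ for some $N$ and $C$. Apply it on $\{D(\cdot,0)\le1\}$ to $u=D(\cdot,0)$ and $v=\operatorname{dist}(\cdot,\mathcal M)^2$.

Without a constraint the last claim is trivial. For polyhedral $h$, fix $x^\star\in\mathcal S$ and replace $f$ by its majorant
$$f(x^\star)+\langle\nabla f(x^\star),\cdot-x^\star\rangle+\tfrac{L_0}2\|\cdot-x^\star\|^2 .$$
This changes neither $\Phi^\star$ nor $\mathcal M=\{\mu:-A^*\mu\in\partial\Phi(x^\star)\}$. It replaces $D(\cdot,0)$ by a function $D^0\le D(\cdot,0)$ with the same zero set.

The conjugate of a convex piecewise linear-quadratic function is again of this type [15, Theorem 11.14], so $D^0$ is convex and piecewise linear-quadratic. For such a function, the error bound of [12] gives
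$$\operatorname{dist}(\mu,\mathcal M)\le C\big(D^0(\mu)+D^0(\mu)^{1/2}\big).$$
Hence $\vartheta$ can be taken constant. ∎

### 5.1 Gaussian errors

**Theorem 5.2.** *Let each $\xi_k$ be standard Gaussian and independent of $\mathcal F_k$, and let $Q=\mathcal N(0,\mathrm{Id})$. Let $\gamma_k=(k+1)^{-p}$ with $1/2<p<1$. Then $x_k\to x^\dagger$ almost surely in each of the following cases.*

1. *$\sigma_k=(k+1)^{-q}$ with $0<q<p$, and either $h$ is polyhedral or there is no affine constraint.*
2. *$\sigma_k=(k+1)^{-q}$ with $0<q\le1-p$.*
3. *$\sigma_k=(k+1)^{p-1}\log^{-2}(k+3)$, and $f$ and $h$ are semialgebraic. This schedule satisfies (1.1).*

*Proof.* We check condition (b) of Theorem 4.9. In all three cases $\kappa_k=O(k^{p-1})$, and Lemma 5.1 gives $\vartheta_k=o(k^{1-p})$. So $\kappa_k\vartheta_k\to0$ and $\log(2\vartheta_k)=O(\log k)$. The ratio $\gamma_k/\sigma_k$ decays polynomially, and $Q_k=Q$. It remains to prove that $W_1(\hat Q_k,Q)\log k\to0$ almost surely.

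Since $\gamma_0=1$ and $\gamma_{j-1}(1-\gamma_j)\le\gamma_j$, we can write $\hat Q_k=\sum_{i<k}w_i\delta_{\xi_i}$ with deterministic weights $w_i\le k^{-p}$ that sum to $1$. Hence $\sum w_i^2\le k^{-p}$. It follows that $W_1(\hat Q_k,Q)$ is a $k^{-p/2}$-Lipschitz function of $(\xi_0,\dots,\xi_{k-1})$. By Gaussian concentration and the Borel–Cantelli lemma, it is eventually within $k^{-p/4}$ of its mean.

To bound the mean, cut $[-l,l]^d$ into cubes of side $1/l$. Move each point to the center of its cube, and move all other points to $0$. For both measures this costs $O(1/l)$ in expectation. The two masses of any cube differ by at most $k^{-p/2}$ in expectation. So
$$\mathbb E\,W_1(\hat Q_k,Q)=O\big(1/l+l^{2d+1}k^{-p/2}\big).$$
Take $l=\lceil\log^2k\rceil$. ∎

**Example 5.3.** Let $h$ be the indicator of $\mathcal C$. Then $x^\dagger$ minimizes over $\mathcal S$ the function
$$\Omega(x)=\min\{J(\pi):\pi\in\Pi,\ \bar x(\pi)=x\}.$$
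This function is convex and lsc, and its conjugate is $z\mapsto\mathbb E\max_{s\in\mathcal C}\langle z-\xi,s\rangle$. It is the regularizer studied in [11, 7, 4].

- If $f$ is linear, there is no constraint and $Q$ is standard Gaussian, then $x^\dagger=\mathbb E\operatorname{argmin}_{s\in\mathcal S}\langle\xi,s\rangle$. This is the Steiner point of the optimal face.
- If $\mathcal C$ is the simplex and the coordinates of $-\xi$ are independent centered Gumbel variables of unit scale, the conjugate is $\log\sum_ie^{z_i}$. Then $x^\dagger$ is the solution of maximum entropy.

### 5.2 Risk minimization with increasing batch size

Let $f(x)=\mathbb E\,L(x,\eta)$, where each $L(\cdot,\eta)$ is convex on $\mathbb R^d$ with an $L_0$-Lipschitz gradient. Suppose that $L(x,\eta)$ is integrable and that $\nabla L(x,\eta)$ is square integrable with mean $\nabla f(x)$. At step $k$ we average the gradients of $n(k)=\lceil(k+1)^a\rceil$ fresh independent samples. No noise is added.

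**Theorem 5.4.** *The covariance $\Sigma$ of $\nabla L(x,\eta)$ is the same at all $x\in\mathcal S$. Suppose that, for distinct $x,x'\in\mathcal S$, the difference $L(x,\eta)-L(x',\eta)$ is not almost surely constant. Then $x_k$ converges almost surely to the solution $x^\dagger$ associated with $Q=\mathcal N(0,\Sigma)$ in each of the following cases.*

1. *There is no affine constraint, $\gamma_k=2/(k+2)$, and $0<a<2$.*
2. *Either $h$ is polyhedral or there is no affine constraint, $\gamma_k=(k+1)^{-p}$ with $1/2<p<1$, and $0<a<2p$.*

*Proof.* On $\mathcal S$ we have $f=\Phi^\star-h$, so $f$ is affine there. Let $x,x'\in\mathcal S$. The convexity gap of $L(\cdot,\eta)$ at the midpoint of $[x,x']$ is nonnegative and has mean zero. So $L(\cdot,\eta)$ is almost surely affine on this segment.

It follows that $x'$ minimizes $L(\cdot,\eta)-\langle\nabla L(x,\eta),\cdot\rangle$, and therefore $\nabla L(x',\eta)=\nabla L(x,\eta)$ almost surely. This proves the first claim. It also gives
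$$\langle x-x',\Sigma(x-x')\rangle=\operatorname{Var}\big(L(x,\eta)-L(x',\eta)\big).$$
The nonzero vectors of $\operatorname{ran}\Sigma$ are diffuse, so (N) holds.

Put $\sigma_k=(k+1)^{-a/2}$. Then (P.2) holds and $\varepsilon_k=o(\sigma_k)$. Moreover, $\kappa_k\to a/4$ in the first case and $\kappa_k\to0$ in the second.

Let $Q_k^\star$ be the law of the normalized batch error at a solution. It does not depend on which solution is used. By the central limit theorem and the bound on second moments, $W_1(Q_k^\star,Q)\to0$. Using the same samples at $x_k$ and at its projection on $\mathcal S$ gives $W_1(Q_k,Q_k^\star)\le L_0\operatorname{dist}(x_k,\mathcal S)$, which tends to $0$ almost surely by Theorem 4.7. Now apply Theorem 4.9(a) in the first case, and Theorem 4.9(b) with Lemma 5.1 in the second. ∎

For Lipschitz gradients, the batch sizes proposed in [10] and [18, Section 5.1] are of order at least $\gamma_k^{-2}$. They lie just outside the range of Theorem 5.4. We now show that they can fail.

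## 6 Sharpness

In this section $g=0$, $h$ is the indicator of a set $\mathcal C\subset\mathbb R^3$, and $\lambda_k^s=0$. The steps $\gamma_k\in(0,1]$ are nonincreasing, with $\sum\gamma_k=\infty$ and $\sum\gamma_k^2<\infty$. Coordinates are written as superscripts.

### 6.1 Errors of the order of the step size

**Theorem 6.1.** *Suppose that $\gamma_k/\gamma_{k+1}\le1+\gamma_k/2$ for large $k$. Let $a\ge0$, $0<\delta<1$ and*

$$\mathcal C=\operatorname{conv}\{(\pm2,\pm1,1),\ (\pm1,\pm2,-1)\}.$$

*There is a convex function $f$ with Lipschitz gradient, whose set of minimizers on $\mathcal C$ is $\{(0,0)\}\times[-1,1]$, with the following property. Run Algorithm 1 without an affine constraint, from any $x_0$, with an oracle that returns vertices and with any errors satisfying $\mathbb E[\|\lambda_k\|^2|\mathcal F_k]\le a^2\gamma_k^2$. Then, almost surely,*

$$\limsup_kx_k^3\ge1-\delta\qquad\text{and}\qquad\liminf_kx_k^3\le-1+\delta .$$

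The step condition holds for $2/(k+2)$ and for $(k+1)^{-p}$ with $1/2<p<1$. Under Gaussian errors the oracle almost surely returns a vertex. So the range of $q$ in Theorem 5.2(1) is sharp. Taking $L(x,\eta)=f(x)+\langle\eta,x\rangle$ with standard Gaussian $\eta$ shows that both ranges in Theorem 5.4 are sharp.

*Proof.* **Construction.** Put $K=(60a+40)/\delta$ and $t_1=1$. Given $t_n$, choose indices $m_n<m'_n$, larger than all those chosen before, such that $\gamma_{m_n}\le t_n/K$ and $\sum_{k=m_n}^{m_n'-1}\gamma_k\ge n$. Set $t_{n+1}=\gamma_{m'_n}/K$.

For $j=1,2$, let $\phi_j$ be the even function with $\phi_j(0)=\phi'_j(0)=0$ whose second derivative is $K$ on the sets $\{t_{n+1}<|t|<t_n\}$ with $n\equiv j\pmod2$, and $1$ elsewhere. Let $f(x)=\phi_1(x^1)+\phi_2(x^2)$.

Write $U_k^j=x_k^j/\gamma_k$ and $\xi_k=\lambda_k/\gamma_k$, and let $I_k=\mathbf 1\{s_k^3=-1\}$. For a sequence $y$, define its running average by $[y]_0=0$ and $[y]_{k+1}=(1-\gamma_k)[y]_k+\gamma_ky_k$. Then $x_k^3=1-2[I]_k+o(1)$.

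Let $w=\nabla f(x_k)+\lambda_k$. Comparing vertices shows that $w^js_k^j\le0$ for $j=1,2$. It also shows that $I_k=1$ implies $|w^1|\le|w^2|+2w^3$. Hence

$$I_k=1\quad\Longrightarrow\quad|\phi_1'(x_k^1)|\le|\phi'_2(x_k^2)|+3\|\lambda_k\|.\tag{6.1}$$

**Step 1: the first two coordinates are of order $\gamma_k$ on average.** Let $j\in\{1,2\}$. If $x_k^js_k^j>0$, then $|x_k^j|\le|\phi_j'(x_k^j)|\le\|\lambda_k\|$. Since $1\le|s_k^j|\le2$, it follows that in all cases $U_k^js_k^j\le-|U_k^j|+3\|\xi_k\|$. For $\gamma_k\le1/2$, we deduce

$$(x_{k+1}^j)^2\le(1-\gamma_k)^2(x_k^j)^2+\gamma_k^2\big(-|U_k^j|+6\|\xi_k\|+4\big).$$

By the step condition, $y_k=(x_k^j)^2/\gamma_k$ satisfies, for large $k$,

$$y_{k+1}\le(1-\gamma_k)y_k+\gamma_k\big(-|U_k^j|+12\|\xi_k\|+8\big).$$

The martingale $\sum\gamma_k(\|\xi_k\|-\mathbb E[\|\xi_k\|\,|\mathcal F_k])$ converges almost surely. Lemma 2.1 therefore gives

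$$\limsup_k\,[\|\xi\|]_k\le a,\qquad\limsup_k\big(y_k+[|U^j|]_k\big)\le12a+8 .\tag{6.2}$$

In particular $x_k^j\to0$.

**Step 2: a parity argument.** For large $k$,
$$|U^1_{k+1}-U_k^1-s_k^1|\le|x_k^1|+\gamma_k\to0 .$$
Put $\chi_k=\operatorname{dist}(U_k^1,2\mathbb Z)$, so that $\chi_k\le\min(|U_k^1|,1)$. The integer $s_k^1$ is odd exactly when $I_k=1$. Hence $\chi_{k+1}-\chi_k=I_k(1-2\chi_k)+o(1)$. The series $\sum\gamma_k(\chi_{k+1}-\chi_k)$ converges by Dirichlet's test. So Lemma 2.1 gives

$$[I]_k\le2[I\chi]_k+o(1).\tag{6.3}$$

**Step 3: the stiff coordinate decides the answer.** Let $n$ be odd and $m_n\le k\le m'_n$, so that $Kt_{n+1}\le\gamma_k\le t_n/K$. Then
$$|\phi'_1(x_k^1)|\ge\gamma_k(K\chi_k-1).$$
If $|U_k^2|\le K$, we also have $|\phi_2'(x_k^2)|\le\gamma_k(|U_k^2|+1)$. By (6.1),

$$I_k\chi_k\le\big(|U_k^2|+3\|\xi_k\|+2\big)/K .$$

This inequality is trivial when $|U_k^2|>K$.

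In an average at time $m'_n$, the indices below $m_n$ have total weight at most $e^{-n}$. So (6.2) and (6.3) give $[I]_{m_n'}\le(30a+20)/K+o(1)$ along odd $n$. Thus $\limsup x_k^3\ge1-\delta$. For even $n$, exchange the first two coordinates and reverse the sign of the third. ∎

### 6.2 Summable errors and an affine constraint

**Theorem 6.2.** *Let $\rho,c>0$ and $0<\delta<1$. Let $\sigma_k\ge0$ be deterministic with $\sum\gamma_k\sigma_k<\infty$. There are a compact convex set $\mathcal C\subset\mathbb R^3$ and an initialization with the following property. The problem of minimizing the second coordinate over $\mathcal C$, subject to $x^1=0$, satisfies (A.1)–(A.4). For any errors with $\mathbb E\|\lambda_k\|\le\sigma_k$, with probability at least $1-\delta$,*

$$\limsup_k x_k^3\ge1/2\qquad\text{and}\qquad\liminf_k x_k^3\le-1/2 .$$

So the range $q\le1-p$ in Theorem 5.2(2) is sharp. In the construction, the multiplier approaches its limit so slowly that it decides the oracle's answers in place of the errors.

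*Proof.* **Construction.** Put $\theta=(32\rho+80/c)^{-1}$ and $\ell_n=4^{1-n}\ell_1$. Choose $\ell_1$ large, and integers $j_n$ with $j_1=0$, such that
$$\sum_{k\ge j_n}\gamma_k\sigma_k\le2^{-n}\delta\,\theta\ell_n^2/288\qquad(n\ge1).$$
By Markov's inequality, with probability at least $1-\delta$,

$$E_n:=\frac{24}{\ell_n}\sum_{k\ge j_n}\gamma_k\|\lambda_k\|\le\frac{\theta\ell_n}{12}\qquad\text{for all }n\ge1.\tag{6.4}$$

We work on this event. Choose numbers $a_n>0$ so small that

$$a_1\le\min(1,1/\ell_1),\qquad a_{n+1}\le\frac{a_n}2,\qquad a_n\le\frac{\theta\ell_n}{12},\qquad\frac{c\ell_n}{8a_n}\ge\max(10,j_{n+1}).$$

Put $y_n=\frac12\sum_{i\ge n}\ell_i(a_i-a_{i+1})$, so that $y_n\le\ell_na_n/2$. Let $\mathcal C$ be the convex hull of the compact set $\mathcal V$ formed by the points

$$v_n=(-a_n,\,y_n,\,(-1)^n)\quad(n\ge1),\qquad(0,0,\pm1),\qquad(1,0,0).$$

The diameter of $\mathcal C$ is at most $3$, and (A.1)–(A.4) hold. Start from $x_0=0$ and $\mu_0=\ell_1$.

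Here $r_k=x_k^1$ and $z_k=(\nu_k,1,0)$, where $\nu_k=\mu_k+\rho r_k$. Define
$$G_\nu(s)=\nu s^1+s^2-\min_{v\in\mathcal C}(\nu v^1+v^2).$$
The oracle's answer satisfies $G_{\nu_k}(s_k)\le3\|\lambda_k\|$.

**Step 1: two margin inequalities.** We claim that, for all $s\in\mathcal C$,

$$-a_n-\frac{8G_\nu(s)}{\ell_n}\le s^1\le-\frac{a_{n+1}}3+\frac{8G_\nu(s)}{\ell_n}\qquad\text{if }\tfrac3{16}\ell_n\le\nu\le\tfrac32\ell_n,\tag{6.5}$$

$$1-(-1)^ns^3\le\frac{32\,G_\nu(s)}{a_n\ell_n}\qquad\text{if }\tfrac58\ell_n\le\nu\le\tfrac32\ell_n.\tag{6.6}$$

These inequalities are affine in $s$, so it suffices to check them on $\mathcal V$. For $j<j'$,

$$G_\nu(v_j)-G_\nu(v_{j'})=\sum_{i=j}^{j'-1}(\ell_i/2-\nu)(a_i-a_{i+1}).$$

For $j<n$ this gives $G_\nu(v_j)\ge\frac12\ell_n(a_j-a_n)$. All other points of $\mathcal V$ have first coordinate at least $-a_n$. This proves the left inequality of (6.5).

The minimum in the definition of $G_\nu$ is at most $y_{n+1}-\nu a_{n+1}\le-\nu a_{n+1}/3$. Since the second coordinate is nonnegative on $\mathcal C$, the right inequality of (6.5) follows.

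Now let $\frac58\ell_n\le\nu\le\frac32\ell_n$. The identity above gives $G_\nu(v_j)\ge a_n\ell_n/16$ for all $j\ne n$. The same bound holds at $(0,0,\pm1)$ by continuity, and at $(1,0,0)$ because $G_\nu(1,0,0)\ge\nu$. This proves (6.6).

**Step 2: the multiplier descends slowly.** Let $k_n$ be the first index with $\mu_k\le\ell_n$. We prove by induction that

$$j_n\le k_n<\infty\qquad\text{and}\qquad|r_{k_n}|\le\theta\ell_n.\tag{6.7}$$

This holds for $n=1$. Assume it for $n$. The dual update, or the initialization if $n=1$, gives $\frac{15}{16}\ell_n\le\mu_{k_n}\le\ell_n$.

Let $k\ge k_n$ be such that $\nu_j$ lies in the range of (6.5) for all $k_n\le j<k$. Put $t=\sum_{j=k_n}^{k-1}\gamma_j$. By (6.4) and (6.5),

$$|r_k|\le e^{-t}\theta\ell_n+a_n+E_n\le(e^{-t}+\tfrac16)\theta\ell_n\le2\theta\ell_n .\tag{6.8}$$

The updates also give the identity
$$c(\mu_{j+1}-\mu_j)=\gamma_js_j^1-(1-\gamma_j)(r_{j+1}-r_j).$$
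The weights $1-\gamma_j$ are nondecreasing and lie in $[0,1]$. By Abel summation and (6.8), the sum over $k_n\le j<k$ of the last terms is at most $4\theta\ell_n$ in absolute value. Using (6.4) and (6.5) again, we obtain

$$-a_nt-5\theta\ell_n\le c(\mu_k-\mu_{k_n})\le-\tfrac13a_{n+1}t+5\theta\ell_n.\tag{6.9}$$

If $k<k_{n+1}$, the choice of $\theta$ now gives $\frac14\ell_n<\mu_k\le\frac{17}{16}\ell_n$ and $|\nu_k-\mu_k|\le\frac1{16}\ell_n$. So $\nu_k$ is also in the range of (6.5). By induction on $k$, the bounds (6.8) and (6.9) hold for all finite $k\in[k_n,k_{n+1}]$. The upper bound in (6.9) forces $k_{n+1}<\infty$.

Let $k'_n\in(k_n,k_{n+1}]$ be the first index with $\mu_k\le\frac34\ell_n$, and let $t'$ be the corresponding value of $t$. The lower bound in (6.9) gives

$$t'\ge\frac{c\ell_n}{8a_n}\ge\max(10,j_{n+1}).$$

Since $\gamma_j\le1$, we get $k_{n+1}\ge j_{n+1}$. By (6.8), $|r_{k_{n+1}}|\le(e^{-10}+\frac16)\theta\ell_n\le\theta\ell_{n+1}$. This proves (6.7) for $n+1$.

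**Step 3: oscillation.** For $k_n\le j<k_n'$ we have $\nu_j\ge\frac{11}{16}\ell_n$, so (6.6) applies. Summing over these indices,

$$\sum_j\gamma_j\big(1-(-1)^ns_j^3\big)\le\frac{4E_n}{a_n}\le\frac{t'}{30}.$$

Also $\big|\sum_j\gamma_j(s_j^3-x_j^3)\big|=|x^3_{k'_n}-x^3_{k_n}|\le2\le t'/5$. The weighted mean of $(-1)^nx_j^3$ over $[k_n,k'_n)$ therefore exceeds $1/2$. This holds for every $n$, and $k_n\to\infty$. ∎

## 7 Conclusion

Vanishing gradient errors in a conditional gradient method can determine a unique limit, even when the exact method has none. Two thresholds govern this effect. The errors must dominate the discretization error. Under an affine constraint, they must also decay slowly compared with the relaxation of the multiplier. For stochastic Frank–Wolfe, batches slightly smaller than the standard ones yield convergence of the iterates whenever the losses distinguish between solutions.

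The results have some limits. In infinite dimension we prove only weak convergence. Theorem 5.4 does not cover over-parametrized least squares, where all solutions have the same losses and the sampling noise is orthogonal to their differences. Finally, the averaged gradient estimator of [18] produces errors that are strongly correlated in time, and we do not know whether it selects a solution.
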